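# NONPARAMETRIC REGRESSION WITH UNKNOWN SERIAL CORRELATION: THE CRITICAL CONFIDENCE LEVEL OF A DESIGN

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function from a bounded, closed, convex and symmetric Lipschitz class is observed with stationary errors that are independent of the design and otherwise unknown. We ask which designs admit confidence sets with coverage $1-\alpha$ in every sample and with a radius, modulo constants, that tends to zero under linear process errors. Every stationary ergodic design, and every fixed design $\varphi(t/n)$ with $\varphi$ continuous, has a critical level $\kappa$: such sets exist if $\alpha>\kappa$ and do not exist if $\alpha<\kappa$. When coverage is required only under linear processes, they exist for every $\alpha$ if and only if $\kappa=0$. For ergodic designs we give a formula for $\kappa$, and a separate necessary and sufficient condition for Gaussian errors. For Hölder classes and piecewise smooth $\varphi$ with nonzero derivative, $\kappa=0$ exactly when a dense set of design values is crossed at two different velocities. If such a $\varphi$ is piecewise linear, the radius attains Stone's rate under Gaussian linear errors.

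*AMS subject classification:* 62G08, 62G15, 62M10.

*Keywords:* Confidence sets, confounding, correlated errors, ergodic design, fixed design, linear process.

## 1 Introduction

Consider observations $(X_1,Y_1),\dots,(X_n,Y_n)$ satisfying
$$Y_t=m(X_t)+u_t, \tag{1}$$
where the real-valued design is independent of the errors and $m$ belongs to a known class $F$. The design may be random or fixed. Throughout, we condition on its values $x_1,\dots,x_n$.

Three classes of errors will be used. The class $\mathcal S$ contains all strictly stationary processes. The class $\mathcal L$ contains the linear processes
$$u_t=\sum_{i=0}^\infty\lambda_i\xi_{t-i},\qquad \lambda_0=1,\quad \sum_{i=0}^\infty|\lambda_i|<\infty, \tag{2}$$
with i.i.d. innovations of mean zero and finite variance. The class $\mathcal N$ contains the members of $\mathcal L$ with normal innovations.

A confidence set $C_n\subset F$ is *honest* over a class of errors if
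$$P(m\in C_n)\ge 1-\alpha$$
for every $n$, every $m\in F$ and every error process in the class. A constant sequence is stationary, so we measure accuracy modulo constants. Let $\operatorname{sd}_n(g)$ be the standard deviation of $g(x_1),\dots,g(x_n)$, and define the radius
$$R(C_n,m)=\sup_{g\in C_n}\operatorname{sd}_n(g-m).$$
We say that $C_n$ *shrinks* if $\sup_{m\in F}P\{R(C_n,m)>\varepsilon\}\to0$ for every $\varepsilon>0$ and every error process in $\mathcal L$. The problem is to decide for which designs a confidence set can have both properties.

De Gooijer, Gannoun and Larramendy proposed kernel confidence bands for model (1)–(2) with a strictly stationary design. In their simulations a nominal 95% band covers only 83% of the time when $n=1000$ and the errors are strongly autocorrelated. Later asymptotic work includes the prewhitened estimator of Xiao, Linton, Carroll and Mammen (2003) and the simultaneous bands of Zhao and Wu (2008) and Luo and Zhou (2026). These results restrict the dependence of the errors.

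It has long been understood that the design matters. With an equispaced design, smoothers confuse correlation with trend; see Altman (1990), Hart (1991), and Opsomer, Wang and Yang (2001). With an independent random design, Yang (2001) showed that even long memory can leave the minimax rate unchanged.

The closest finite-sample results concern linear models or tests of independence. For linear regression with stationary Gaussian errors, Pötscher and Preinerstorfer (2018, 2019) give conditions under which the size of an $F$-type test can be controlled, and show that these conditions are often necessary. Their obstructions are sinusoids in the span of the regressors. Lei and Bickel (2021) construct exact tests for exchangeable errors. Harris (2020) tests independence by shifting a stationary series. We know of no earlier characterization of the design that covers all procedures and non-Gaussian errors.

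This paper gives such a characterization for stationary ergodic designs and for fixed designs. One obstruction is immediate: a stationary process may, with some probability, coincide exactly with a nonconstant function of the design. We show that the largest such probability is the exact threshold for $\alpha$, and we determine when it vanishes. Randomness of the design is not the deciding property. One sweep through an interval permits no honest shrinking set, whereas a sweep up and back permits one at the optimal nonparametric rate. Moreover, assuming (2) in place of stationarity does not enlarge the set of designs that permit every confidence level, while assuming normality does.

Several ideas are borrowed. Confidence regions built from residual checks appear in Davies, Kovac and Meise (2009), and our check has the offset form of Liang, Rakhlin and Sridharan (2015). The radius is a modulus in the spirit of Donoho and Liu (1991). Harris (2020) also bounds a probability by counting shifts. The factor $1/e$ in Theorem 1 comes from the Poisson construction of Bickel and Bühlmann (1996).

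Section 2 lists the assumptions and results. Section 3 contains the lemmas and proofs, and Section 4 applies the results to particular designs.

## 2 Assumptions and statement of main results

*Assumptions on the regression function:*

**(F.1)** $F$ is a convex class of functions on $\mathbb R$ with $F=-F$. It is closed under pointwise limits and contains a nonzero constant. Its members are bounded by $b$ and have Lipschitz constant at most $b$.

**(F.2)** $F$ is a Hölder ball of order $\nu\ge1$. That is, with $r=\lceil\nu\rceil-1$, the derivatives of orders $0,\dots,r$ are bounded by $b$, and the last is $(\nu-r)$-Hölder with constant $b$. This implies (F.1).

*Assumptions on the design:*

**(D.1)** $\{x_t\}$ is a realization of a strictly stationary ergodic process $\{X_t\}$. Statements about random designs hold for almost every realization.

**(D.2)** $x_t=\varphi(t/n)$ for a continuous $\varphi:[0,1]\to\mathbb R$.

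**(D.3)** (D.2) holds and $\varphi$ is Lipschitz. Outside a finite exceptional set, which includes $0$ and $1$, $\varphi$ is infinitely differentiable with $\varphi'\ne0$.

Put $G=F-F=2F$ and $\|a\|_n^2=n^{-1}\sum_{t=1}^na_t^2$, and write $g(\mathbf x)=(g(x_1),\dots,g(x_n))$. A lag $k$ is an *$(\varepsilon,\eta)$-match* of a real sequence $v$ if
$$\|(v_{k+1},\dots,v_{k+n})-g(\mathbf x)\|_n\le\eta\quad\text{for some } g\in G \text{ with } \operatorname{sd}_n(g)\ge\varepsilon .$$
Define
$$\kappa_n(\varepsilon,\eta)=\sup_{v\in\mathcal S}P\{0\text{ is an }(\varepsilon,\eta)\text{-match of }v\},\qquad \kappa=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\kappa_n(\varepsilon,0). \tag{3}$$
We call $\kappa$ the *critical level* of the design. It involves exact matches only.

We next describe the confidence set. A vector $r\in\mathbb R^n$ *passes the check at tolerance $\eta$* if
$$\Big|\sum_{t\in I}r_tD_t\Big|\le\frac14\sum_{t\in I}D_t^2+n\eta^2,\qquad D_t=g(x_t)-\tilde g(x_{t+k}), \tag{4}$$
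for all $g,\tilde g\in G$, all integers $k$, and all intervals $I$ such that $I$ and $I+k$ lie in $\{1,\dots,n\}$. Put
$$\omega_n(\alpha,\eta)=\inf\{\varepsilon>0:\kappa_n(\varepsilon,4\eta)\le\alpha\}$$
and
$$C_n(\alpha,\eta)=\{g\in F:\ \operatorname{sd}_n(g-\hat m)\le\omega_n(\alpha,\eta)\ \text{ for every }\hat m\in F\text{ whose residuals pass the check}\}. \tag{5}$$
If no fit passes, this set is $F$. Our default tolerance is given by
$$\eta_n^2=\delta_n^{1/2}+n^{-1/5},$$
where $\delta_n$ is the least radius for which $n$ balls in $\|\cdot\|_n$, centred in $G$, cover $G$. The construction uses only $F$, $\alpha$ and the data. It requires no knowledge of how the design was generated.

**Theorem 1.** *Assume (F.1), and either (D.1) or (D.2). Let $0<\alpha<1$.*

*(a) If $\alpha>\kappa$, then $C_n(\alpha,\eta_n)$ is honest over $\mathcal S$ and shrinks.*

*(b) If $\alpha<\kappa$, no shrinking confidence set is honest over $\mathcal S$.*

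*(c) If $\alpha<\kappa/e$, no shrinking confidence set is honest over $\mathcal L$.*

*Parts (b) and (c) hold even if shrinking is required only for i.i.d. $N(0,1)$ errors.*

**Corollary 1.** *Under the assumptions of Theorem 1, the following are equivalent:*

*(i) $\kappa=0$;*

*(ii) for every $\alpha$, some shrinking confidence set is honest over $\mathcal S$;*

*(iii) for every $\alpha$, some shrinking confidence set is honest over $\mathcal L$.*

*In that case the ranges of $g(x)-g(x')$ over $g\in C_n(\alpha,\eta_n)$ form an honest simultaneous band for $m(x)-m(x')$. For errors in $\mathcal L$, its width tends to zero in probability, uniformly on compact subsets of the support of the limiting design distribution.*

The next result expresses $\kappa$ through the design alone. Under (D.1), call a lag $k\ge0$ *absorbed* for $g\in G$ if
$$g(X_k)=g_k(X_0)\quad\text{a.s., for some }g_k\in G.$$
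Under (D.3), say that a value $x$ is *crossed at two velocities* if $\varphi(s)=\varphi(s')=x$ and $\varphi'(s)\neq\varphi'(s')$ for two nonexceptional times $s,s'$.

**Theorem 2.** *(a) Assume (F.1) and (D.1). Then*
$$\kappa=\sup_{g}\ \limsup_{L\to\infty}\frac1L\#\{0\le k<L: k\text{ is absorbed for }g\}, \tag{6}$$
*where the supremum is over $g\in G$ with $g(X_0)$ nonconstant, and is zero if there is no such $g$. In particular, $\kappa=0$ if $\{X_t\}$ is weakly mixing.*

*(b) Assume (F.2) and (D.3). Then $\kappa=0$ if and only if the values crossed at two velocities are dense in $\varphi([0,1])$. If $\varphi$ is monotone, then $\kappa=1$.*

For normal errors the answer is different, and it does not depend on $\alpha$. An *eigenfunction* will mean a complex function $\chi$, with real and imaginary parts in the linear span of $F$, such that $\chi(X_0)$ is nonconstant and $\chi(X_1)=z\chi(X_0)$ a.s. for some $z\in\mathbb C$.

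**Theorem 3.** *Assume (F.1) and (D.1), and let $0<\alpha<1$. There is a shrinking confidence set that is honest over $\mathcal N$ if and only if the design has no eigenfunction.*

Finally, let $\rho_n=n^{-\nu/(2\nu+1)}$ be the optimal rate of estimation under independent errors (Stone, 1982), and put
$$C_n^*=\bigcap_{j\ge1}C_n(2^{-j}\alpha,\,j\rho_n).$$

**Theorem 4.** *Assume (F.2) and one of the following conditions:*

*(a) $X_t\in[0,1]$, and the conditional density of $X_t$ given $X_1,\dots,X_{t-1}$ lies between two fixed positive constants on $[0,1]$;*

*(b) (D.3) holds, $\varphi$ is piecewise linear, and $\kappa=0$.*

*Then $C_n^*$ is honest over $\mathcal S$. For every error process in $\mathcal N$ there is a constant $C$ such that $\sup_{m\in F}P\{R(C_n^*,m)>C\rho_n\}\to0$.*

Condition (a) requires neither stationarity nor mixing. For piecewise linear designs satisfying (D.3) we obtain a dichotomy: either Stone's rate is attainable at every confidence level, or no honest set shrinks at high confidence levels.

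Theorem 1 does not decide the case $\alpha=\kappa$. When $\kappa>0$, it locates the threshold for $\mathcal L$ only within $[\kappa/e,\kappa]$. We also make no claim that (5) can be computed efficiently.

## 3 Some intermediate results

Assumption (F.1) is in force throughout, and $C$ denotes constants that do not depend on $n$. The class $G$ is bounded by $2b$ and compact for locally uniform convergence.

Under (D.1), we fix a realization along which the empirical laws of all finite blocks converge weakly. Almost every realization has this property. By compactness, for each fixed $j$,
$$\frac1n\sum_t g(x_t)\tilde g(x_{t+j})\to E\,g(X_0)\tilde g(X_j)\quad\text{uniformly in }g,\tilde g\in G. \tag{7}$$
Under (D.2) the same holds for $j=0$, with $X_0=\varphi(U)$ and $U$ uniform on $[0,1]$. In both cases, therefore, $\eta_n\to0$, and $\operatorname{sd}_n(g)$ converges uniformly to the standard deviation $\operatorname{sd}(g)$ of $g(X_0)$.

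All lags of a stationary process are equally likely to be matches. Hence, for every integer $L\ge1$,
$$\kappa_n(\varepsilon,\eta)\le\frac1L\max_v\#\{0\le k<L:k\text{ is an }(\varepsilon,\eta)\text{-match of }v\}. \tag{8}$$
The maximum is over deterministic sequences. It may be restricted to $|v_t|\le2b$, because truncation preserves matches.

The first two lemmas hold for every $n$ and every design. Let $A_n(\varepsilon,\eta)$ be the closed set of vectors $y$ such that $y-g(\mathbf x)$ passes the check for some $g\in G$ with $\operatorname{sd}_n(g)\ge\varepsilon$.

**Lemma 1.** *For every $u\in\mathcal S$,*
$$P\{(u_1,\dots,u_n)\in A_n(\varepsilon,\eta)\}\le\kappa_n(\varepsilon,4\eta).$$
*Consequently $C_n(\alpha,\eta)$ is honest over $\mathcal S$. Its radius is at most $\omega_n(\alpha,\eta)$ whenever the error vector passes the check.*

*Proof.* Let $W_k=\{k+1,\dots,k+n\}$, and mark this window if $(u_t)_{t\in W_k}\in A_n(\varepsilon,\eta)$. For a marked window choose a corresponding $g_k$ by a fixed Borel rule, for example so that $g_k(\mathbf x)$ is lexicographically smallest. Put $f_k(t)=g_k(x_{t-k})$ for $t\in W_k$.

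Suppose $W_k$ and $W_l$ are marked. On their overlap,
$$D=f_k-f_l=(u-f_l)-(u-f_k).$$
Apply (4) to each of the two residual vectors, with $I$ the overlap. This gives $\sum D_t^2\le\frac12\sum D_t^2+2n\eta^2$, so
$$\sum_{t\in W_k\cap W_l}\{f_k(t)-f_l(t)\}^2\le4n\eta^2. \tag{9}$$

We now join the fits into one stationary process. Cut $\mathbb Z$ into blocks of length $n$, with an independent uniform offset. A window that meets a block does so in an initial or a final segment of the block. For each block, select the marked window giving the longest initial segment and the one giving the longest final segment, when they exist. Within the block, let $v_t$ be the first selected fit where it is defined, otherwise the second where it is defined, and otherwise zero. This rule commutes with shifts, so $v\in\mathcal S$.

Suppose $W_0$ is marked. It meets at most two blocks, and each of its points lies in a window selected for that point's block. Thus, at every point of $W_0$, $v$ agrees with one of at most four fits. By (9), $\|v-g_0(\mathbf x)\|_n\le4\eta$. This proves the inequality.

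If $m\notin C_n(\alpha,\eta)$, then $u-(\hat m-m)(\mathbf x)$ passes the check for some $\hat m$ with $\operatorname{sd}_n(\hat m-m)>\omega_n$. Hence $u$ lies in the monotone union of the sets $A_n(\varepsilon,\eta)$ over $\varepsilon>\omega_n$, which has probability at most $\alpha$. Finally, if $u$ passes the check, we may take $\hat m=m$ in (5). □

**Lemma 2.** *Suppose that, under i.i.d. $N(0,1)$ errors, $P\{R(C_n,m)<\varepsilon/2\}\ge\beta$ for every $m\in F$. If $C_n$ is honest over $\mathcal S$, then for every $\eta\ge0$,*
$$\alpha\ge\kappa_n(\varepsilon,\eta)\,\big(\beta-\sqrt n\,\eta/4\big).$$
*If $C_n$ is honest over $\mathcal L$, the same inequality holds with $e\alpha$ on the left.*

*Proof.* Let $Z_t$ be i.i.d. $N(0,1)$. For $a\in\mathbb R^n$, let $p(a)$ be the probability that the zero function is excluded from $C_n$ when $Y=a+Z$. The total variation bound for normal shifts gives
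$$|p(a)-p(a')|\le\sqrt n\,\|a-a'\|_n/2.$$
If $g\in G$ and $\operatorname{sd}_n(g)\ge\varepsilon$, then $\pm g/2\in F$ and $p(\pm g(\mathbf x)/2)\ge\beta$. Therefore
$$p(\pm v/2)\ge\beta-\sqrt n\,\eta/4\quad\text{whenever }0\text{ is an }(\varepsilon,\eta)\text{-match of }v. \tag{10}$$
Take $v\in\mathcal S$ independent of $Z$. Honesty at $m=0$ and $u=v/2+Z$ gives $\alpha\ge Ep(v/2)$. With (10), this proves the first claim.

For the second, fix $N>n$, numbers $y_1,\dots,y_N$, and $\delta>0$. In (2), take $\lambda_i=\delta y_i$ for $1\le i\le N$, $\lambda_i=0$ for $i>N$, and
$$\xi_t=Z_t+S_t/\delta .$$
Here the $S_t$ are i.i.d., independent of $Z$, equal to $1$ and $-1$ with probability $1/(2N)$ each, and zero otherwise.

The vector $(u_1,\dots,u_n)$ involves $S_{1-N},\dots,S_n$. For $0\le j\le N-n$, consider the event that $S_{-j}=\pm1$ and all the other variables in this list vanish. On this event,
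$$u_t=\pm y_{t+j}+Z_t+\delta\sum_{i=1}^Ny_iZ_{t-i},\qquad 1\le t\le n.$$
As $\delta\to0$, this conditional law converges in total variation to that of $\pm y_{\cdot+j}+Z$. The events are disjoint, so honesty at $m=0$ gives
$$\alpha\ge\frac1{2N}\Big(1-\frac1N\Big)^{N+n-1}\sum_{j=0}^{N-n}\{p(y_{\cdot+j})+p(-y_{\cdot+j})\}.$$
This holds for every $y$. Substitute $y=v/2$, take expectations and let $N\to\infty$. We obtain $e\alpha\ge\frac12E\{p(v/2)+p(-v/2)\}$, and (10) applies. □

The next lemma shows that linear errors pass the check.

**Lemma 3.** *(a) If $\delta_n\to0$ and $u\in\mathcal L$, then $u$ passes the check at tolerance $\eta_n$ with probability tending to one.*

*(b) Assume (F.2), let the design lie in a fixed compact interval, and let $u\in\mathcal N$. Then the same holds at tolerance $j\rho_n$, for every sufficiently large fixed $j$.*

*Proof.* (a) Let $\psi$ range over the $n$ centres in the definition of $\delta_n$. The left side of (4) is at most
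$$2\max_{\psi,k,I}\Big|\sum_{t\in I}u_t\psi(x_{t+k})\Big|+2n\delta_n\|u\|_n.$$
The second term is $O_P(n\delta_n)$. The maximum involves at most $2n^4$ sums.

Write $\xi_t=\xi_t'+\xi_t''$, where $\xi_t'$ is $\xi_t1\{|\xi_t|\le n^{1/4}\}$ minus its mean, and split $u=u'+u''$ accordingly. Since $E|\xi_t''|\le Cn^{-1/4}$, the contribution of $u''$ to the maximum is at most $2b\sum_t|u_t''|=O_P(n^{3/4})$.

Each sum involving $u'$ has the form $\sum_ic_i\xi_i'$ with $\sum_i c_i^2\le4b^2n(\sum_i|\lambda_i|)^2$. By Hoeffding's inequality, their maximum is $O_P(n^{3/4}\sqrt{\log n})$. All these terms are $o_P(n\eta_n^2)$.

(b) Put $\eta=j\rho_n$, and fix $k$ and $I$. The vectors $D1_I$ form a convex symmetric set whose $\delta$-entropy in $\|\cdot\|_n$ is at most $C\delta^{-1/\nu}$. Also, $\sum_tu_ta_t$ is normal with standard deviation at most $C\sqrt n\|a\|_n$. Dudley's bound and Gaussian concentration give, with probability at least $1-n^{-4}$,
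$$\sup_{\|D1_I\|_n\le2\eta}\Big|\sum_{t\in I}u_tD_t\Big|\le C\sqrt n\,\big(\eta^{1-1/(2\nu)}+\eta\sqrt{\log n}\big).$$
For these three standard bounds see van der Vaart and Wellner (1996, Theorem 2.7.1, Corollary 2.2.8 and Proposition A.2.1).

The right side is at most $n\eta^2$ when $j$ and $n$ are large. If $\|D1_I\|_n>2\eta$, rescaling then bounds the sum by $n\eta\|D1_I\|_n/2\le n\|D1_I\|_n^2/4$. A union bound over the at most $2n^3$ pairs $(k,I)$ completes the proof. □

Lemma 1 involves approximate matches, whereas $\kappa$ involves exact ones. The next two lemmas close this gap. Each identifies a number $d$ such that, for every sequence $\theta_n\to0$,
$$\sup_{\varepsilon>0}\limsup_n\kappa_n(\varepsilon,\theta_n)\le d\le\sup_{\varepsilon>0}\liminf_n\kappa_n(\varepsilon,0). \tag{11}$$
In particular, $d=\kappa$.

**Lemma 4.** *Under (D.1), relation (11) holds with $d$ equal to the right side of (6).*

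*Proof.* Fix $\varepsilon>0$ and $a>d$. Put $G_\varepsilon=\{g\in G:\operatorname{sd}(g)\ge\varepsilon\}$, and let $N(g,l)$ count the lags in $[0,l)$ absorbed for $g$.

We first bound this count uniformly in $g$. Each $g\in G_\varepsilon$ satisfies $N(g,l)<al$ for some $l$. By compactness of $G$, the set of functions for which a given lag is absorbed is closed. Hence $\{g:N(g,l)<al\}$ is open. Since $G_\varepsilon$ is compact, $l$ can always be chosen below a fixed $l_0$.

If $k\le k'$ are absorbed for $g\in G_\varepsilon$, then $g_k\in G_\varepsilon$ and $k'-k$ is absorbed for $g_k$. Cover the absorbed lags in $[0,L)$ from left to right. At the first uncovered one, say $k$, use the interval $[k,k+l)$, with $l\le l_0$ chosen for $g_k$. These intervals are disjoint and lie in $[0,L+l_0)$. Thus
$$N(g,L)\le a(L+l_0)\qquad\text{for all }g\in G_\varepsilon. \tag{12}$$

Now fix $L$ and a nonempty set $K\subset\{0,\dots,L-1\}$. Suppose that, for infinitely many $n$, all lags in $K$ are $(\varepsilon,\theta_n)$-matches of one sequence. Along a subsequence, the matching functions converge to limits $h_k\in G_\varepsilon$, $k\in K$. Let $k_0=\min K$. Comparing windows $k_0$ and $k$ on their overlap and using (7), we obtain
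$$E\{h_{k_0}(X_{k-k_0})-h_k(X_0)\}^2=0.$$
Hence $|K|\le N(h_{k_0},L)$. By (8) and (12), $\limsup_n\kappa_n(\varepsilon,\theta_n)\le a(1+l_0/L)$. Letting $L\to\infty$ and $a\downarrow d$ proves the first inequality in (11).

For the second, take $g$ with $\operatorname{sd}(g)=\varepsilon>0$, and let $d_g$ be the upper density of its absorbed lags. For almost every realization, $g(x_{t+k})=g_k(x_t)$ for all $t$ and all absorbed $k$. For these $k$, the vector $(g(x_{k+1}),\dots,g(x_{k+n}))$ lies in the compact set $\{h(\mathbf x):h\in G_\varepsilon\}$.

With $n$ fixed, the empirical law of these vectors over $0\le k<L$ converges weakly to the law of $(g(X_1'),\dots,g(X_n'))$, where $X'$ is an independent copy of $X$. By the portmanteau theorem, the limit gives that compact set probability at least $d_g$. Taking $v_t=g(X_t')$ yields $\kappa_n(\varepsilon/2,0)\ge d_g$ for large $n$. Apply this to a sequence of functions with $d_g\to d$. □

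The least favourable error is thus built from an independent copy of the regressor, much as in the nonsense correlations of Yule (1926).

For a fixed design and a Borel function $y:\mathbb R\to[-2b,2b]$, define the closed set
$$B(y,\varepsilon)=\{\tau:\ y(\tau+s)=g(\varphi(s))\text{ for a.e. }s\in[0,1],\text{ for some }g\in G\text{ with }\operatorname{sd}(g)\ge\varepsilon\}.$$
We write $|B|$ for the Lebesgue measure of a set $B\subset\mathbb R$.

**Lemma 5.** *Under (D.2), relation (11) holds with*
$$d=\sup_{\varepsilon>0}\ \limsup_{L\to\infty}\ \frac1L\sup_y|B(y,\varepsilon)\cap[0,L]|.$$

*Proof.* Fix an integer $L$. By (8), for each $n$ there is a sequence $v$, bounded by $2b$, with at least $nL\kappa_n(\varepsilon,\theta_n)$ matches in $[0,nL)$. Put $y_n(a)=v_{\lceil na\rceil}$ on $(0,L+1]$ and $y_n=0$ elsewhere. Let $B_n$ be the union of the intervals $[k/n,(k+1)/n)$ over these matches.

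Pass to a subsequence along which $\kappa_n(\varepsilon,\theta_n)$ tends to its upper limit and $y_n$ converges weakly in $L^2(\mathbb R)$ to some $y$. Suppose $\tau\in B_n$ infinitely often. Along a further subsequence, the functions matched at lag $\lfloor n\tau\rfloor$ converge to some $g$ with $\operatorname{sd}(g)\ge\varepsilon$. Then $y_n(\lfloor n\tau\rfloor/n+\cdot)$ converges in $L^2[0,1]$ to $g\circ\varphi$. It also converges weakly to $y(\tau+\cdot)$, because translation is strongly continuous. Thus $\tau\in B(y,\varepsilon)$.

Fatou's lemma now gives $\limsup_n|B_n|\le|B(y,\varepsilon)\cap[0,L]|$. This proves the first inequality in (11).

Conversely, given $y$, replace $y(a)$ by $\limsup_{j\to\infty}j\int_{a-1/j}^ay$. For $\tau\in B(y,\varepsilon)$, the defining equality then holds at every $s\in(0,1]$. Let $y^\circ$ be the periodic extension of the restriction of $y$ to $(0,L+1]$, and let $U$ be uniform on that interval. The process $v_t=y^\circ(U+t/n)$ is stationary, and it has an exact match at lag zero whenever $U\in B(y,\varepsilon)\cap[0,L]$. Hence, for large $n$,
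$$\kappa_n(\varepsilon/2,0)\ge|B(y,\varepsilon)\cap[0,L]|/(L+1).$$
This proves the second inequality. □

The last lemma supplies the quantitative bound needed for Theorem 4.

**Lemma 6.** *Assume (F.2). Suppose either that condition (a) of Theorem 4 holds, or that (D.3) holds with $\varphi$ piecewise linear and a dense set of values crossed at two velocities. For every $\alpha\in(0,1)$ there is a constant $C$ such that, for all large $n$ and all $\eta\ge\rho_n$,*
$$\kappa_n(C\eta,\eta)\le\alpha.$$

*Proof. Random design.* Let $L=\lceil1/\alpha\rceil$, and write $E_{t-1}$ for expectation given $X_1,\dots,X_{t-1}$. For adapted variables $\zeta_t\in[0,1]$, both
$$\exp\sum_t(\tfrac12E_{t-1}\zeta_t-\zeta_t)\quad\text{and}\quad\exp\sum_t(\zeta_t-2E_{t-1}\zeta_t)$$
are supermartingales. After division by $16b^2$, apply the first to $\{g(X_t)-\tilde g(X_{t-k})\}^2$ for $1\le k<L$, and the second to $\{g(X_t)-\int_0^1g\}^2$. The conditional means of these two squares are, respectively, at least and at most a positive constant times $\int_0^1(g-\int_0^1g)^2$.

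Let $g,\tilde g$ range over a $\rho_n$-net of $G$ for the supremum norm on $[0,1]$. The net can be chosen with at most $\exp(Cn\rho_n^2)$ elements. Markov's inequality, a union bound and the Borel–Cantelli lemma show that, almost surely for large $n$,
$$\operatorname{sd}_n(g)^2\le\frac Cn\sum_{t=k+1}^n\{g(x_t)-\tilde g(x_{t-k})\}^2+C\rho_n^2,\qquad 1\le k<L. \tag{13}$$
By approximation, (13) extends to all $g,\tilde g\in G$.

If two $(\varepsilon,\eta)$-matches are $k<L$ apart, the corresponding sum in (13) is at most $4n\eta^2$. Hence $\varepsilon\le C\eta$. For larger $\varepsilon$, (8) gives $\kappa_n(\varepsilon,\eta)\le1/L$.

*Fixed design.* Divide the range of $\varphi$ at the images of its exceptional points. The preimages divide $[0,1]$ into finitely many pieces, on each of which $\varphi$ is affine. Let $\ell$ be the least length of a piece. By hypothesis, every piece $J$ has a partner $J'$ with the same image and a different slope. So there is an affine bijection $T:J'\to J$, of slope $c\notin\{0,1\}$, with $\varphi\circ T=\varphi$. Write $J^\delta$ for $J$ with a length $\delta$ removed at each end.

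Suppose $\kappa_n(\varepsilon,\eta)>\alpha$. Apply (8) with $L=\lfloor n\ell/4\rfloor$. As in Lemma 5, we obtain a bounded step function $y$ and a finite union of intervals $B\subset[0,\ell/4]$ with $|B|\ge\alpha\ell/8$, such that
$$\|y(\tau+\cdot)-g_\tau\circ\varphi\|_{L^2[0,1]}\le C\eta,\qquad\operatorname{sd}_n(g_\tau)\ge\varepsilon\qquad(\tau\in B). \tag{14}$$
Here the discretization error $O(n^{-1/2})$ has been absorbed into $C\eta$.

Divide $[0,\ell/4]$ into equal cells of a small length $\Delta$, to be fixed below. Call a cell *dense* if $B$ fills at least a fraction $\alpha/4$ of it. The dense cells contain a part of $B$ of measure at least $\alpha\ell/16$. With $\delta=\alpha\ell/192$, we can therefore choose $\tau_-<\tau_0<\tau_+$ in that part, with consecutive gaps of at least $4\delta$.

We claim that $y$ is within $C\eta$ of a constant in $L^2(\tau_*+J^\delta)$, for each piece $J$ and each $\tau_*\in\{\tau_-,\tau_0,\tau_+\}$.

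Let $Q$ be the cell of $\tau_*$, and put $E=(B\cap Q)-(B\cap Q)$. By (14), for $\tau\in B$ the functions $y(a)$ and $y(Ta+(1-c)\tau)$ differ by at most $C\eta$ in $L^2(\tau+J')$. Comparing two values of $\tau$ in $B\cap Q$ gives
$$\|y(\cdot+(1-c)z)-y\|_{L^2(\tau_*+J^{(|c|+1)\Delta})}\le C\eta\qquad(z\in E). \tag{15}$$

The set $E\subset[-\Delta,\Delta]$ is symmetric and has measure at least $\alpha\Delta/4$. It therefore contains some $z_0\ge\alpha\Delta/9$, and its image fills at least a fraction $\alpha/12$ of the circle $\mathbb R/z_0\mathbb Z$. For the normalized measure $\mu$ on a circle,
$$\mu(E_1+E_2)\ge\min\{1,\mu(E_1)+\mu(E_2)\}$$
for nonempty $E_1,E_2$ (Kneser, 1956), and $E_1+E_2$ is the whole circle if $\mu(E_1)+\mu(E_2)>1$. Thus sums of a bounded number of elements of $E$ cover the circle. Adding a bounded number of terms $\pm z_0$, we see that every $z\in[-\Delta,\Delta]$ is a sum of at most $q$ elements of $E$. The number $q$ depends only on $\alpha$.

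Fix $\Delta$ so that $(q|1-c|+|c|+1)\Delta\le\delta$ for every piece. Iterating (15) gives
$$\|y(\cdot+z)-y\|_{L^2(\tau_*+J^\delta)}\le C\eta\qquad\text{for all }|z|\le|1-c|\Delta.$$
Squaring and integrating over $z$ shows that $y$ is within $C\eta$ of its mean on each subinterval of length $|1-c|\Delta$. A bounded number of such subintervals, overlapping by at least half their length, cover $\tau_*+J^\delta$. This proves the claim.

It remains to join the pieces. If $p$ is the right endpoint of $J$, then $\tau_++J^\delta$ contains $\tau_0+[p-2\delta,p+2\delta]$. For $p=0$, use $\tau_-$ and the first piece. Hence the intervals in the claim cover $\tau_0+[0,1]$ by a chain with overlaps of length at least $\delta$. So $y$ is within $C\eta$ of one constant on the whole of $\tau_0+[0,1]$. By (14), $\varepsilon\le C\eta$. □

We can now prove the results of Section 2.

**Proof of Theorem 1.** If $\alpha>\kappa$, relation (11) with $\theta_n=4\eta_n$ gives $\omega_n(\alpha,\eta_n)\to0$. Part (a) follows from Lemmas 1 and 3(a). The convergence is uniform in $m$, because the event that $u$ passes the check does not involve $m$.

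For a shrinking set, Lemma 2 applies with $\eta=0$, any fixed $\varepsilon$, and $\beta=\beta_n\to1$. Honesty over $\mathcal S$ therefore forces $\alpha\ge\kappa$, and honesty over $\mathcal L$ forces $e\alpha\ge\kappa$. □

**Proof of Corollary 1.** The equivalences follow from Theorem 1(a), Theorem 1(c) and $\mathcal L\subset\mathcal S$. If $g_n\in G$ and $\operatorname{sd}_n(g_n)\to0$, every locally uniform limit of $g_n$ has $\operatorname{sd}(g)=0$. Such a limit is constant on the support of $X_0$. Compactness of $G$ gives the assertion about the band. □

**Proof of Theorem 2.** (a) Formula (6) is Lemma 4. Suppose that $\operatorname{sd}(g)=\varepsilon>0$ and that the absorbed lags of $g$ have positive upper density. Since $G$ is compact in $L^2$, there is a $\psi\in G$ such that $g_k(X_0)$ is within $\varepsilon/2$ of $\psi(X_0)$ for a set of $k$ of positive upper density. For these $k$,
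$$\operatorname{Cov}\{g(X_k),\psi(X_0)\}\ge\varepsilon^2/2 .$$
Under weak mixing this is impossible, because the Cesàro means of the absolute covariances tend to zero.

(b) Suppose that the values crossed at two velocities are dense and that $\kappa>0$. By Lemma 5, some $B(y,\varepsilon)$ contains a compact set $B$ of positive measure and diameter less than one. The windows at $\min B$ and $\max B$ overlap and cover all the others. We may therefore take $y$ to be Lipschitz, with
$$y(\tau+s)=g_\tau(\varphi(s))\qquad(\tau\in B,\ 0\le s\le1).$$
The function
$$H(s)=\int_B|y'(\tau+s)|\,d\tau$$
is continuous, being the convolution of an integrable function with a bounded one. It is not identically zero on $[0,1]$, because each $g_\tau\circ\varphi$ is nonconstant. So $H>0$ on an open interval $J$ without exceptional points.

Some value in $\varphi(J)$ is crossed at two velocities, and at least one of them differs from the velocity of the crossing in $J$. The inverse function theorem gives an interval $J_0\subset J$ and a smooth map $T$ with $\varphi\circ T=\varphi$ and $T'\ne1$ on $J_0$.

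The Lipschitz function $(\tau,s)\mapsto y(\tau+T(s))-y(\tau+s)$ vanishes on $B\times J_0$. Its two partial derivatives therefore vanish almost everywhere on that set. By Fubini's theorem, $y$ is differentiable at both arguments for almost every $(\tau,s)$. Hence
$$y'(\tau+T(s))=y'(\tau+s)=T'(s)\,y'(\tau+T(s))\quad\text{a.e. on }B\times J_0.$$
Since $T'\ne1$, it follows that $y'(\tau+s)=0$ almost everywhere there. This contradicts $H>0$ on $J_0$.

Conversely, suppose density fails. Choose a nondegenerate closed interval $\Lambda$ in the range of $\varphi$ that contains no value crossed at two velocities and no image of an exceptional point. Then $\varphi^{-1}(\Lambda)$ consists of disjoint intervals $J_1,\dots,J_q$, with smooth inverse branches $a_i:\Lambda\to J_i$. Their derivatives agree, so $a_i=a_1+c_i$ for constants $c_i$.

Let $w\ne0$ be smooth and supported in the middle third of $J_1$. Put $y(a)=\sum_iw(a-c_i)$. For $|\tau|\le|J_1|/4$ and $0\le s\le1$,
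$$y(\tau+s)=g_\tau(\varphi(s)),\qquad g_\tau(x)=w(\tau+a_1(x))\,1_\Lambda(x).$$
After multiplying $w$ by a small constant, all the $g_\tau$ belong to $G$. They have a common positive standard deviation. Repeating $y$ with period 3 and applying Lemma 5 gives $\kappa>0$.

Finally, let $\varphi$ be monotone. Take $y$ to be a narrow smooth bump repeated with period one. For a fraction of shifts $\tau$ arbitrarily close to one, the bump of $y(\tau+\cdot)$ stays a fixed distance from the exceptional set. For these shifts, $y(\tau+\varphi^{-1}(\cdot))$, extended by zero, belongs to $G$ if the bump is low enough. Hence $\kappa=1$. □

**Proof of Theorem 3.** Suppose $\chi$ is an eigenfunction. Stationarity gives $|z|=1$, and by ergodicity we may assume $|\chi(X_0)|=1$. Let $\zeta$ be a centred, rotation invariant complex normal variable, and put
$$v_t=\operatorname{Re}\{\zeta\chi(x_1)z^{t-1}\}.$$
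This process is stationary and Gaussian. For $t\ge1$ it equals $g_\zeta(x_t)$, where $g_\zeta=\operatorname{Re}(\zeta\chi)$.

We have $g_\zeta\in G$ when $|\zeta|$ is small, and $\operatorname{sd}(g_\zeta)>0$ almost surely. Choose the variance of $\zeta$ small, and then $\varepsilon$ small. For large $n$, lag zero is then an $(\varepsilon,0)$-match with probability at least $(1+\alpha)/2$.

The first $n$ coordinates of $v/2+Z$ have a positive definite Toeplitz covariance matrix. They therefore have the same law as $n$ consecutive values of a causal Gaussian autoregression, which belongs to $\mathcal N$. The first part of the proof of Lemma 2 now excludes a shrinking set that is honest over $\mathcal N$.

For the converse, put
$$p_n(\varepsilon)=\sup_{u\in\mathcal N}P\{u\in A_n(\varepsilon,\eta_n)\}.$$
If $p_n(\varepsilon)\to0$ for every $\varepsilon$, use (5) with $\omega_n$ replaced by $\inf\{\varepsilon:p_n(\varepsilon)\le\alpha\}$. The last paragraph of the proof of Lemma 1, together with Lemma 3(a), shows that this set is honest over $\mathcal N$ and shrinks.

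Otherwise there are $\varepsilon,c>0$ and, along a subsequence, processes $u^{(n)}\in\mathcal N$ for which the event $\Omega_n=\{u^{(n)}\in A_n(\varepsilon,\eta_n)\}$ has probability at least $c$. We construct an eigenfunction from them.

Take $g=0$ and $\tilde g=\eta_n\psi$ in (4), with $\psi\in G$. For large $n$, a vector that passes the check satisfies
$$\Big|\sum_{t\in I}r_t\psi(x_{t+k})\Big|\le(b^2+1)n\eta_n. \tag{16}$$
A centred normal variable that lies in $[-a,a]$ with probability at least $c$ has standard deviation at most $a/c$. Taking $\psi$ constant and $I=\{1\}$ in (16) therefore gives $\operatorname{Var}(u_1^{(n)})=o(n^2)$.

Let $\mathcal H$ be the closed real linear span in $L^2$ of the variables $\psi(X_j)$, for $\psi\in G$ and $j\in\mathbb Z$. Let $V$ be the unitary shift on $\mathcal H$. For a finite sum $h=\sum_ia_i\psi_i(X_{j_i})$, define
$$M_n(h)=\frac1n\sum_ia_i\sum_tu_t^{(n)}\psi_i(x_{t+j_i}),$$
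where $t$ and $t+j_i$ range over $\{1,\dots,n\}$.

On $\Omega_n$, relations (7) and (16) give $M_n(h)=\langle g(X_0),h\rangle+o(1)$ uniformly, where $g$ is the function in the definition of $A_n$. Consequently
$$\limsup_n\{\operatorname{Var}M_n(h)\}^{1/2}\le S(h)/c,\qquad S(h)=\sup_{g\in G}\langle g(X_0),h\rangle\le2b\|h\|. \tag{17}$$
Take limits of the covariances along a free ultrafilter on the subsequence. By (17), the limits do not depend on the representations of $h$ and $h'$. They define a bounded positive operator $Q$ on $\mathcal H$ through
$$\langle Qh,h'\rangle=\lim\operatorname{Cov}\{M_n(h),M_n(h')\}.$$

We need three properties of $Q$. First, $Q$ commutes with $V$. Indeed, $M_n(Vh)$ equals $M_n(h)$ computed from the shifted errors $u^{(n)}_{t-1}$, apart from a bounded number of boundary terms of variance $o(1)$.

Second, (17) gives $|\langle Qh,h'\rangle|\le C\|h\|S(h')$. By the separation theorem, $Q$ maps the unit ball into a multiple of the compact convex set $\{g(X_0):g\in G\}$. So $Q$ is compact, and its range lies in the linear span of that set.

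Third, the range of $Q$ contains a nonconstant element. Let $\psi_1,\dots,\psi_r$ be an $\varepsilon/4$-net of $G$ in $L^2$, and put $h_i=\psi_i(X_0)-E\psi_i(X_0)$. On $\Omega_n$, for large $n$, we have $\operatorname{sd}(g)\ge\varepsilon/2$, so $\langle g(X_0),h_i\rangle\ge\varepsilon^2/8$ for some $i$. Hence $\sum_i\langle Qh_i,h_i\rangle>0$, while every $h_i$ is orthogonal to the constants.

Thus $Q$ has a positive eigenvalue whose eigenspace contains a nonconstant element. This eigenspace is finite-dimensional, invariant under $V$, and contained in the span of $\{g(X_0):g\in F\}$. Diagonalizing $V$ on its complexification produces an eigenfunction. □

**Proof of Theorem 4.** Honesty follows from Lemma 1 and $\sum_j2^{-j}\alpha=\alpha$. Given $u\in\mathcal N$, fix $j$ as in Lemma 3(b). With probability tending to one, uniformly in $m$,
$$R(C_n^*,m)\le\omega_n(2^{-j}\alpha,j\rho_n).$$
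The right side is $O(\rho_n)$ by Lemma 6. In case (b), the hypothesis of that lemma is supplied by Theorem 2(b). □

## 4 Examples

Throughout this section $F$ is a Hölder ball.

*Stochastic regressors.* Every stationary function of an i.i.d. sequence and every ergodic Gaussian process is weakly mixing, so $\kappa=0$. This includes regressors with arbitrarily long memory, and the autoregressive design in the simulations of De Gooijer, Gannoun and Larramendy. For that design, undercoverage can be eliminated for all contrasts $m(x)-m(x')$ by a band that still shrinks.

*A seasonal dummy.* Let $X_t$ equal one once in every $q\ge3$ periods and zero otherwise, with a uniform phase. For a nonconstant $g(X_0)$, the absorbed lags are exactly the multiples of $q$. Hence $\kappa=1/q$. There is no eigenfunction, because the transitions $0\to0$ and $0\to1$ would give $\chi(0)=z\chi(0)=\chi(1)$.

For a December effect in monthly data, honest shrinking intervals therefore exist at confidence 90% under all stationary errors, but not at 95%. Since $1/(12e)>0.03$, they do not exist at 99% even under model (2). With normal innovations they exist at every confidence level.

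*Two deterministic cycles.* Let $\theta$ be irrational and $U$ uniform on $[0,1]$. For $X_t=t\theta+U \pmod 1$, every lag is absorbed for a small multiple of $\cos2\pi x$. Hence $\kappa=1$.

For $X_t=\cos2\pi(t\theta+U)$, an absorbed lag $k\ge1$ makes both $g(\cos a)$ and $g(\cos(a+2\pi k\theta))$ even functions of $a$. Then $g\circ\cos$ has the incommensurable periods $2\pi$ and $4\pi k\theta$, and so is constant. Hence $\kappa=0$, although this design is also perfectly predictable.

*One sweep or two.* The classical design $x_t=t/n$ has $\kappa=1$. No shrinking confidence set is honest over $\mathcal S$ at any level, or over $\mathcal L$ at any confidence above $1-1/e$.

The design $x_t=1-|2t/n-1|$ has the same limiting distribution, but crosses every interior value with velocities $2$ and $-2$. By Theorem 4, it admits confidence sets that are honest under all stationary errors and have radius of order $n^{-\nu/(2\nu+1)}$ under Gaussian linear errors.

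## References

Altman, N.S. (1990). Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.* 85, 749-759.

Bickel, P.J. and Bühlmann, P. (1996). What is a linear process? *Proc. Natl. Acad. Sci. USA* 93, 12128-12131.

Davies, P.L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37, 2597-2625.

De Gooijer, J.G., Gannoun, A. and Larramendy, I. Nonparametric regression with serially correlated errors. University of Amsterdam and Université Montpellier II.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633-667.

Harris, K.D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Hart, J.D. (1991). Kernel regression estimation with time series errors. *J. R. Statist. Soc.* B 53, 173-187.

Kneser, M. (1956). Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 88-110.

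Lei, L. and Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 397-412.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Mach. Learn. Res.* 40, 1260-1285.

Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* 16, 134-153.

Pötscher, B.M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *J. Econometrics* 207, 406-431.

Pötscher, B.M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. *Electron. J. Statist.* 13, 3893-3942.

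Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040-1053.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*, New York: Springer-Verlag.

Xiao, Z., Linton, O.B., Carroll, R.J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.* 98, 980-992.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633-655.

Yule, G.U. (1926). Why do we sometimes get nonsense-correlations between time-series? *J. R. Statist. Soc.* 89, 1-63.

Zhao, Z. and Wu, W.B. (2008). Confidence bands in nonparametric time series regression. *Ann. Statist.* 36, 1854-1878.
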